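# EXACTLY UNBIASED NON-NEGATIVE ESTIMATION OF ORIGIN-DESTINATION MATRICES FROM A POISSON SAMPLE AND LINK VOLUMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Poisson sample matrix is to be adjusted to known link volumes, with known link proportions. We construct an adjustment that uses no other information, is non-negative, and is exactly unbiased for every matrix compatible with the volumes. Suppose a trip uses at most $\ell$ counted links, and fix any $\varepsilon>0$. Then no linear function of the estimate has more than $1+\varepsilon$ times its unadjusted variance, and each volume, measured in sampled trips, is reproduced with mean square error at most $8(\ell^2+\ell/\varepsilon)$. This holds for every sample size and every number of links. For $\varepsilon\le 1/\ell$ the bound is optimal in the worst case, up to an absolute constant. A randomized algorithm, also non-negative and exactly unbiased, reproduces all volumes exactly with high probability when the covariance matrix of the sampled volumes is large enough. The construction also gives a randomized test statistic that is exactly chi-square distributed and, on a fixed network with positive demands, asymptotically equivalent to the likelihood ratio statistic. Finally, the estimator is extended to simultaneous, and hence dependent, counts.

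## RÉSUMÉ

Nous ajustons une matrice échantillonnée selon des lois de Poisson à des volumes connus, les proportions d'utilisation des liens étant données. L'estimateur est non négatif et exactement sans biais pour toute matrice compatible avec ces volumes. Si un déplacement emprunte au plus $\ell$ liens comptés, la variance d'une fonction linéaire est multipliée au plus par $1+\varepsilon$, et chaque volume est reproduit avec une erreur quadratique moyenne d'au plus $8(\ell^2+\ell/\varepsilon)$. Pour $\varepsilon\le1/\ell$, cette borne est optimale dans le pire cas, à une constante près. Un algorithme randomisé reproduit exactement les volumes avec forte probabilité lorsque la matrice de covariance des volumes échantillonnés est assez grande. Nous obtenons aussi une statistique randomisée de loi exactement khi-deux, ainsi qu'une extension aux comptages simultanés.

## 1. Introduction

Let $I$ be a finite set of origin-destination (O-D) pairs and $A$ a set of counted links. Write $n_{ia}\in[0,1]$ for the known proportion of the trips of pair $i$ that use link $a$, and put $x_i=(n_{ia})_{a\in A}$. Given the vector $V$ of link volumes, the unknown matrix $T$ lies in

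$$F=\Big\{T\ge 0:\ \sum_{i\in I}T_ix_i=V\Big\}. \tag{1}$$

Following Spiess [16], we observe independent Poisson variables $t_i$ with means $T_i$. All quantities are thus measured in sampled trips. Spiess showed that on non-empty cells the maximum likelihood estimate is

$$T_i^*=\frac{t_i}{1+\sum_a n_{ia}L_a}, \tag{2}$$

with multipliers $L_a$ chosen to reproduce the volumes. Least squares [5] and maximum entropy [18] give other members of what survey statisticians call the calibration estimators [6].

The sample matrix is unbiased, but it misses each volume by a sampling error that grows with the volume. Calibration removes this error and in general introduces a bias. The bias is negligible for a fixed network and a large sample [6,13]. With many constraints the known guarantees are more restrictive. For marginal totals, the efficiency theorem of Bickel, Ritov and Wellner [3] lets the number of classes grow more slowly than the square root of the sample size. The finite-sample bound of Liu, Mehta, Pal and Harchaoui [10] requires a sample size at least cubic in the number of classes. Exact unbiasedness can be obtained by estimating regression coefficients on a separate part of the sample, as in Mickey [12] and Avramidis and Wilson [2], but the resulting numbers of trips may be negative.

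We ask whether the volumes can be used without any bias, without negative entries, and without assumptions on the matrix. The difficulty is that only the totals $V$ are known. The bias of a given method depends on how the vectors $x_i$ are distributed among the trips, and this distribution is what we are trying to estimate.

Our answer keeps the form (2) and lets the multipliers change as the sampled trips are read in random order. They are driven by a process whose law at each instant is known exactly and is the same for all $T\in F$. Let $\ell\ge1$ satisfy $\sum_a n_{ia}\le\ell$ for all $i$. The main results are these.

* For any $\varepsilon>0$ there is a non-negative estimate, unbiased on all of $F$, whose covariance matrix is at most $1+\varepsilon$ times that of $t$. Its mean square error on each counted link is at most $8(\ell^2+\ell/\varepsilon)$, whatever the volumes and the number of links (Proposition 2). For $\varepsilon\le1/\ell$ this order cannot be improved in general (Proposition 4).
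* Let $\lambda$ be the smallest eigenvalue of the covariance matrix of $\sum_it_ix_i$ on the span of the $x_i$. For fixed $\ell$ and a fixed allowance on the variance, a non-negative unbiased estimate can satisfy (1) exactly, except with probability $O(|I|e^{-c\lambda})$ for some $c>0$ (Proposition 6). An exception of this form is unavoidable (Proposition 7).

To our knowledge, no earlier method based on the totals alone has these properties.

Several ingredients come from elsewhere. Random walks that preserve a prescribed density are used in online vector balancing by Liu, Sah and Sawhney [11] and by Altschuler and Tikhomirov [1]. Their steps take both signs, whereas ours must be positive and preserve the density only on average over the unknown matrix. Dwivedi et al. [7] reduce discrepancy by thinning a sample from a known distribution. Harshaw et al. [8] obtain a similar trade-off between balance and variance in experimental design, where all covariates are known in advance. Our step rule resembles that of rejection-free Monte Carlo [14], and time reversal is a classical tool for queueing networks [9].

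Section 2 defines the model and proves its properties. Section 3 gives the algorithm that reproduces the volumes exactly, and Section 4 treats marginal totals. An exact test is derived in Section 5. Section 6 deals with dependent counts, and Section 7 concludes.

## 2. An Unbiased Model

We write $|u|$ for the Euclidean norm, $\operatorname{sd}$ for standard deviation, and $\operatorname{rms}Z=(EZ^2)^{1/2}$. A *flow* is a linear function $c\cdot T$, such as a single cell or the volume on an uncounted link. Put

$$\|c\|_T^2=\sum_iT_ic_i^2=\operatorname{Var}(c\cdot t),\qquad \Sigma=\sum_iT_ix_ix_i^{\top}.$$

Let $S$ be the span of the $x_i$, and let $\lambda\ge0$ be the smallest eigenvalue of $\Sigma$ on $S$. For $u\in\mathbb R^A$, the symbol $u\cdot x$ denotes the vector $(u\cdot x_i)_{i\in I}$. Note that $|x_i|^2\le\ell$.

The model has one parameter $b>\ell$. Set

$$\delta=\frac{\ell}{b},\qquad \varepsilon=\frac{\ell}{b^2-\ell^2},\qquad\text{so that}\quad b^2=\ell^2+\frac{\ell}{\varepsilon}.$$

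For $r\in\mathbb R^A$ define

$$U(r)=\frac1b\sum_a|r_a|,\qquad L_a(r)=\frac{\operatorname{sign}r_a}{b},\qquad s_i(r)=1+\sum_an_{ia}L_a(r).$$

Then $1-\delta\le s_i\le1+\delta$. Let $\pi$ be the probability density proportional to $e^{-U}$. Under $\pi$ the coordinates are independent and symmetric, with variance $2b^2$.

**Algorithm 1** (one pass):

STEP 0: Draw $R(0)$ from $\pi$. Independently attach to each sampled trip a uniform time in $[0,1]$ and an exponential variable of mean 1. Number the trips by increasing time. Trip $j$ belongs to pair $i_j$ and carries the exponential variable $\xi_j$.

STEP 1: Let time run from 0 to 1. Between trips, move $R$ with velocity $-V$. When trip $j$ finds $R$ at the point $r$:

a) Solve for the weight $W_j$ in

$$W_j+U(r+W_jx_{i_j})-U(r)=\xi_j. \tag{3}$$

b) Move $R$ to $R_j=r+W_jx_{i_j}$ and set $k_j=s_{i_j}(R_j)$.

STEP 2: At time 1, STOP.

The left side of (3) equals $\int_0^{W_j}s_{i_j}(r+wx_{i_j})\,dw$. The solution is therefore unique and satisfies $W_j\ge\xi_j/(1+\delta)$. Given the sample, the times and the earlier steps, $W_j$ has hazard rate $s_{i_j}(r+wx_{i_j})$ at $w$. If $\bar G$ is its survival function, its density is this rate times $\bar G(w)$. Hence $W_j$ and $1/k_j$ have the same conditional mean, namely $\int_0^\infty\bar G(w)\,dw$.

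We define the estimate by averaging over the random numbers of the pass:

$$\hat T_i=E\Big[\sum_{j:\,i_j=i}W_j\ \Big|\ t\Big]=E\Big[\sum_{j:\,i_j=i}\frac{1}{1+\sum_an_{ia}L_a(R_j)}\ \Big|\ t\Big]. \tag{4}$$

It depends only on $t$, $V$, the link proportions and $b$. By construction,

$$\sum_jW_jx_{i_j}-V=R(1)-R(0). \tag{5}$$

We use three standard facts about marked point processes with bounded rates [4].

* The density of a path is the product of the rates and mark densities at its points, times the exponential of minus the integrated total rate.
* A square-integrable sum over the points, with predictable terms, differs from its compensator by a centered variable. The variance of this variable is the expected compensator of the sum of squares.
* If the rates of the different types are constants, the counts are independent Poisson variables (Watanabe's theorem).

**Proposition 1:** Let $T\in F$. Then $R(\tau)$ has density $\pi$ for every $\tau\in[0,1]$. Read backwards from $R(1)$, the pass is the following process. The state moves with velocity $+V$, and trips of pair $i$ occur at rate $T_is_i(R)$. Each such trip receives an exponential weight $W$ of mean 1, independent of everything read so far, and moves the state to $R-Wx_i$.

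**Proof:** In forward time the trips form independent Poisson processes with rates $T_i$. Let $\Delta_j$ be the change of $U(R)$ at trip $j$. The joint density of $R(0)$ and of the times, pairs and weights of the trips is

$$\pi(R(0))\,e^{-\sum_iT_i}\prod_jT_{i_j}k_j\,e^{-W_j-\Delta_j}. \tag{6}$$

Between trips $U(R(\tau))$ is piecewise linear, with derivative $-V\cdot L(R(\tau))$ almost everywhere. Thus

$$U(R(1))-U(R(0))=\sum_j\Delta_j-\int_0^1V\cdot L(R(\tau))\,d\tau .$$

Since $T\in F$, we have $\sum_iT_i+V\cdot L(r)=\sum_iT_is_i(r)$ for every $r$. So (6) equals

$$\pi(R(1))\,\exp\Big(-\int_0^1\sum_iT_is_i(R(\tau))\,d\tau\Big)\prod_jT_{i_j}s_{i_j}(R_j)\,e^{-W_j}. \tag{7}$$

By (5), replacing the variable $R(0)$ by $R(1)$ has Jacobian 1. In backward time, $R_j$ is the state just before trip $j$. Therefore (7) is the density of the stated process, started from $\pi$. In particular $R(1)$ has density $\pi$. The same calculation applies on $[0,\tau]$. ■

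**Proposition 2:** For every $T\in F$, $c\in\mathbb R^I$ and $u\in\mathbb R^A$:

a) $t_i/(1+\delta)\le\hat T_i\le t_i/(1-\delta)$ for all $i$.

b) $E\hat T=T$ and $\operatorname{Var}(c\cdot\hat T)\le(1+\varepsilon)\|c\|_T^2$.

c) $E\big(u\cdot(\sum_i\hat T_ix_i-V)\big)^2\le8b^2|u|^2=8(\ell^2+\ell/\varepsilon)|u|^2$.

d) If the $t_i^\circ$ are independent Poisson variables with means $(1-\delta)T_i$, then $E\varphi(\hat T)\le E\varphi\big(t^\circ/(1-\delta)\big)$ for every convex function $\varphi$.

**Proof:** Part a) follows from the second expression in (4).

For b), let $Z=\sum_jc_{i_j}/k_j$, so that $c\cdot\hat T=E[Z\mid t]$. In backward time, the compensator of $Z$ is

$$\int_0^1\sum_i\frac{c_i}{s_i(R(\tau))}\,T_is_i(R(\tau))\,d\tau=c\cdot T,$$

which is a constant. Proposition 1 therefore gives

$$EZ=c\cdot T,\qquad \operatorname{Var}Z=\sum_iT_ic_i^2\,E_\pi[1/s_i].$$

Under $\pi$, the variable $z=s_i-1$ is symmetric, with $|z|\le\delta$ and $Ez^2\le\ell/b^2$. Hence

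$$E_\pi[1/s_i]=E\frac1{1-z^2}\le1+\frac{\ell/b^2}{1-\delta^2}=1+\varepsilon .$$

Conditioning on $t$ preserves the mean and does not increase the variance.

For c), equations (4) and (5) give $\sum_i\hat T_ix_i-V=E[R(1)-R(0)\mid t]$. Both $u\cdot R(0)$ and $u\cdot R(1)$ have mean square $2b^2|u|^2$, and the triangle inequality gives the bound.

For d), retain trip $j$ with probability $(1-\delta)/k_j$, using independent coins. In backward time the retained trips of pair $i$ have the constant rate $(1-\delta)T_i$. Their numbers $t_i^\circ$ thus have the stated law, and $E[t^\circ\mid t]=(1-\delta)\hat T$. Apply Jensen's inequality. ■

By d), under any convex loss the adjustment costs no more than discarding a fraction $\delta$ of the sample. To measure the gain, write $c=(c-u\cdot x)+u\cdot x$. Parts b) and c) give

$$\operatorname{sd}(c\cdot\hat T)\le\sqrt{1+\varepsilon}\,\|c-u\cdot x\|_T+\sqrt8\,b\,|u|\qquad\text{for every }u. \tag{8}$$

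Now let $u\in S$ minimize $\|c-u\cdot x\|_T$, and put $e=c-u\cdot x$ and $\sigma(c)=\|e\|_T$. The ideal regression estimate $e\cdot t+u\cdot V$ has variance $\sigma(c)^2$. It cannot be computed, because $u$ depends on $T$.

**Proposition 3:** Every estimator of $c\cdot T$ that is unbiased on $F$ has variance at least $\sigma(c)^2$. For the estimate (4),

$$\operatorname{rms}\big(c\cdot\hat T-e\cdot t-u\cdot V\big)\le\sqrt\varepsilon\,\sigma(c)+\sqrt8\,b|u|, \tag{9}$$

and, if $\lambda>0$,

$$\operatorname{sd}(c\cdot\hat T)\le\sqrt{1+\varepsilon}\,\sigma(c)+b\sqrt{8/\lambda}\,\|c\|_T. \tag{10}$$

**Proof:** The normal equations read $\sum_iT_ie_ix_i=0$. So the matrix with entries $T_i(1+he_i)$ lies in $F$ for small $|h|$. Its likelihood ratio with respect to $T$ is differentiable in mean square at $h=0$, with derivative $e\cdot(t-T)$. An unbiased estimator $g$ of finite variance therefore satisfies

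$$\operatorname{Cov}(g,e\cdot t)=\sum_iT_ic_ie_i=\sigma(c)^2 .$$

The Cauchy-Schwarz inequality gives the first claim, which is the Cramér-Rao bound.

Apply the same identity to $e\cdot\hat T$ as an estimator of $e\cdot T$. This yields

$$E(e\cdot\hat T-e\cdot t)^2=\operatorname{Var}(e\cdot\hat T)-\sigma(c)^2\le\varepsilon\sigma(c)^2,$$

and (9) follows from Proposition 2c). Finally $\lambda|u|^2\le\|u\cdot x\|_T^2\le\|c\|_T^2$, so (8) implies (10). ■

Thus, when $\ell\ll b\ll\sqrt\lambda$, one matrix attains the Cramér-Rao bound for all flows, up to a vanishing fraction of $\|c\|_T$. The numbers of links and of O-D pairs do not appear in (10).

For $\varepsilon\le1/\ell$, Proposition 2c) bounds the mean square error on a link by $16\ell/\varepsilon$. This order is optimal, even among estimators that may be negative.

**Proposition 4:** For every integer $\ell\ge1$ and every $\varepsilon>0$ there are a network, in which each trip uses $\ell$ counted links, and volumes $V$ with the following property. Suppose an estimator $\check T$ satisfies $E\check T_i=T_i$ and $\operatorname{Var}\check T_i\le(1+\varepsilon)T_i$ for all $i$ and all $T\in F$. Then for some $T\in F$ its mean square error on the volumes, averaged over the links, is at least $\ell/(128\varepsilon)$.

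**Proof:** Take $\ell$ consecutive stages, each made of two parallel counted links. A route is a vector $y\in\{-1,1\}^\ell$. Let each route serve $m\ge2$ O-D pairs, and write $y_i$ for the route of pair $i$. Put $N=\ell/(8\varepsilon)$, $V_a=N/2$ and $T_i=N/(m2^\ell)$, with $m$ so large that $T_i\le\varepsilon$. By conditioning on $t$, we may assume that $\check T$ is not randomized.

Moving the demand of pair $i$ to another pair with the same route gives a matrix in $F$ whose only zero entry is $i$. Under that matrix $\check T_i$ has mean and variance zero. Hence $\check T_i(t)=0$ whenever $t_i=0$, and we may write $\check T_i(t)=t_iw_i(t-1_i)$, where $1_i$ is the unit vector of pair $i$.

The Poisson identity $E[t_ig(t-1_i)]=T_iEg(t)$ gives $Ew_i(t)=1$ and

$$T_iEw_i(t)^2\le E\check T_i^2\le(1+\varepsilon)T_i+T_i^2 .$$

So $\operatorname{Var}w_i(t)\le2\varepsilon$.

Let $Z=\sum_i\check T_iy_i$ and $Z_0=\sum_it_iy_i$. The vector $Z_0$ has mean zero and covariance $N$ times the identity. By the same identity and Cauchy-Schwarz,

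$$E\,Z\cdot Z_0=\sum_iT_i\,E\big[w_i(t)\,y_i\cdot(Z_0+y_i)\big]\ge N\big(\ell-\sqrt{2\varepsilon N\ell}\big)=N\ell/2 .$$

Since $E|Z_0|^2=N\ell$, it follows that $E|Z|^2\ge N\ell/4$. Each coordinate of $Z$ is the difference between the errors on the two links of a stage. The $2\ell$ mean square errors therefore sum to at least $N\ell/8$, and their average is at least $N/16$. ■

## 3. An Algorithm that Reproduces the Volumes

The expectation in (4) need not be evaluated. Let $H_i$ be the average of $\sum_{j:\,i_j=i}W_j$ over $K$ independent passes through the same sample.

**Proposition 5:** For every $T\in F$, the matrix $H$ is non-negative and unbiased, satisfies the bound of Proposition 2c), and has

$$\operatorname{Var}(c\cdot H)\le(1+\varepsilon+1/K)\,\|c\|_T^2 .$$

**Proof:** We have $H\ge0$ and $E[H\mid t]=\hat T$. The bound on the volumes holds for each pass by (5), and hence for the average. For one pass, Proposition 1 gives

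$$E\operatorname{Var}\Big(\sum_jc_{i_j}W_j\ \Big|\ t\Big)\le E\Big(\sum_jc_{i_j}(W_j-1)\Big)^2=E\sum_jc_{i_j}^2=\|c\|_T^2 .$$

Averaging divides this term by $K$. Add the variance of $c\cdot\hat T$. ■

A pass is inexpensive. Equation (3) is piecewise linear and involves only the links used by the current trip, and the drift of a coordinate can be applied when that coordinate is next needed.

The remaining error (5) is a difference of two vectors with a *known symmetric* law. Each can be truncated to any symmetric set without changing its mean. This lets one half of the sample cancel the error of the other half, with no bias and no negative entries. Fix $\eta\in(0,1]$ and set

$$b=2\ell/\sqrt\eta,\qquad K=\lceil4/\eta\rceil,\qquad \mu=64b^2/\eta^2=256\,\ell^2/\eta^3 .$$

We write $M^+$ for the pseudoinverse of $M$.

**Algorithm 2:**

STEP 0: Split the sampled trips into two halves by fair coins.

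STEP 1: For $h=1,2$, make $K$ passes through half $h$ with volumes $V/2$. Call the result $H^h$, and set $M_h=\sum_iH_i^hx_ix_i^{\top}$.

STEP 2: If the smallest eigenvalue of $M_h$ on $S$ is at least $\mu$, set

$$B_h=\{r:\ |x_i\cdot M_h^+r|\le1/4\text{ for all }i\}.$$

Otherwise set $B_h=\emptyset$.

STEP 3: Let $C_h$ be the average, over the $K$ passes through the *other* half, of

$$R(1)\,1\{R(1)\in B_h\}-R(0)\,1\{R(0)\in B_h\}.$$

STEP 4: Compute $\tilde T_i=\sum_{h=1,2}H_i^h\,(1-x_i\cdot M_h^+C_h)$ and STOP.

**Proposition 6:** For every $T\in F$, the matrix $\tilde T$ is non-negative, $E\tilde T=T$, and

$$\operatorname{sd}(c\cdot\tilde T)\le(1+\eta)\|c-u\cdot x\|_T+12\,\ell\,|u|/\sqrt\eta\qquad\text{for all }c,u. \tag{11}$$

If moreover $\lambda\ge24\mu$, then

$$\operatorname{Prob}[\tilde T\notin F]\le\frac{56\,|I|}{\eta}\exp\Big(-\frac{\lambda\sqrt\eta}{384\,\ell^{3/2}}\Big). \tag{12}$$

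**Proof:** *Sign and mean.* By construction $|x_i\cdot M_h^+C_h|\le1/2$, so $\tilde T\ge0$. The two halves are independent Poisson samples with mean $T/2$. Condition on half $h$ and its passes. Then $B_h$ is a fixed symmetric set, and each vector $R(0)$ or $R(1)$ in Step 3 has density $\pi$. So, conditionally,

$$EC_h=0,\qquad E(v\cdot C_h)^2\le8b^2|v|^2\quad\text{for all }v. \tag{13}$$

With Proposition 5 this proves unbiasedness.

*Variance.* The correction made to $c\cdot H^h$ is $v\cdot C_h$, where $v=M_h^+\sum_iH_i^hc_ix_i$. It vanishes if $B_h$ is empty. Otherwise

$$\mu|v|^2\le v\cdot M_hv\le\sum_iH_i^hc_i^2,$$

because $v\cdot x$ is the least squares fit to $c$ with weights $H^h$. By (13), the correction has mean square at most $4b^2\|c\|_T^2/\mu=(\eta\|c\|_T/4)^2$.

Also $\varepsilon+1/K\le\eta/3+\eta/4$, so $\operatorname{sd}(c\cdot(H^1+H^2))\le(1+\eta/2)\|c\|_T$. Adding the two corrections gives (11) for $u=0$.

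*Volumes.* Let $D_h$ be the average of $R(1)-R(0)$ over the passes used to form $C_h$. By (5), $D_h\in S$. If $\Pi$ is the orthogonal projection on $S$, then

$$\sum_i\tilde T_ix_i-V=\sum_h\Pi(D_h-C_h). \tag{14}$$

The vector $D_h-C_h$ has the same form as $C_h$, with $B_h$ replaced by its complement, so it also obeys (13). The inner product of (14) with $u$ thus has rms at most $2\sqrt8\,b|u|\le12\ell|u|/\sqrt\eta$. Splitting $c$ as in (8) proves (11).

*Exactness.* We use the matrix Chernoff inequality [17]. It states that if a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\ell$, has an expectation whose eigenvalues are all at least $\kappa$, then its smallest eigenvalue is below $\kappa/2$ with probability at most $de^{-\kappa/(8\ell)}$. The inequality extends to Poisson sums by binomial approximation.

Call a trip *good* if its $K$ exponential variables have average at least $1/2$. Since $K\ge4$, Cantelli's inequality shows that this has probability at least $1/2$. The good trips of half $h$ therefore form a Poisson sample with means at least $T_i/4$. As $\delta\le1/2$, each has average weight at least $1/3$. Apply the inequality on $S$ with $\kappa=\lambda/4$. Outside an event of probability at most $|I|e^{-\lambda/(32\ell)}$, the eigenvalues of $M_h$ on $S$ are at least $\lambda/24\ge\mu$.

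In that case $|M_h^+x_i|\le g$ for all $i$, where $g=24\sqrt\ell/\lambda$. If $|v|\le g$ and $R$ has density $\pi$, then

$$E\exp\Big(\frac{v\cdot R}{2bg}\Big)=\prod_a\Big(1-\frac{v_a^2}{4g^2}\Big)^{-1}\le\frac43 .$$

So the complement of $B_h$ has $\pi$-measure at most $\frac83|I|e^{-1/(8bg)}$.

The error (14) is zero when all $4K$ vectors in Step 3 lie in their sets $B_h$. Hence

$$\operatorname{Prob}[\tilde T\notin F]\le2|I|e^{-\lambda/(32\ell)}+\tfrac{32}{3}K|I|e^{-1/(8bg)} .$$

Since $K\le5/\eta$ and $8bg=384\ell^{3/2}/(\lambda\sqrt\eta)$, this gives (12). ■

For fixed $\ell$ and $\eta$, the volumes are therefore met exactly with high probability once $\lambda$ exceeds a sufficiently large multiple of $\log(2|I|)$. Neither the logarithmic threshold nor the exponential rate can be improved in general, except in the constants.

**Proposition 7:** Consider $d$ links of volume $\lambda$, each used by two O-D pairs that use no other counted link. Suppose an estimator is non-negative and unbiased on $F$. When all $T_i=\lambda/2$, it lies in $F$ with probability at most $(1-e^{-\lambda})^d$.

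**Proof:** Here $\Sigma$ is $\lambda$ times the identity. For each $i$, some matrix in $F$ has $i$ as its only zero entry. Under that matrix the estimate of $T_i$ is non-negative with mean zero. It therefore vanishes almost surely on every sample with $t_i=0$. So the volumes can be reproduced only if each link carries a sampled trip. ■

## 4. The Case of Given Marginal Totals

Let $I=P\times Q$ with $|P|,|Q|\ge2$, and suppose the productions $O_p$ and attractions $D_q$ are known. This is the problem of Deming and Stephan [5], and here $\ell=2$. The matrix with entries $T_{pq}/\sqrt{O_pD_q}$ has largest singular value 1. Denote its second singular value by $1-\gamma$.

**Proposition 8:** Suppose that all productions and attractions are at least $m\ge1$ and that $\gamma>0$. With $b=4m^{1/6}$, the unbiased estimate (4) satisfies

$$\operatorname{sd}(c\cdot\hat T)\le\sigma(c)+12\,\gamma^{-1/2}m^{-1/3}\|c\|_T$$

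for every flow and any number of zones. There is also a constant $C(\eta)$ such that, if $\gamma m\ge C(\eta)\log|I|$, Algorithm 2 reproduces all the totals with probability at least $1-1/|I|$.

**Proof:** Let $\Delta$ be the diagonal matrix of the totals. The eigenvalues of $\Delta^{-1/2}\Sigma\Delta^{-1/2}$ are 1 plus or minus the singular values above, and possibly 1. Its second smallest eigenvalue is thus $\gamma$. By the Courant-Fischer theorem, the second smallest eigenvalue of $\Sigma$ is at least $\gamma m$.

The vector equal to $1$ on $P$ and $-1$ on $Q$ spans $S^\perp$ and lies in the kernel of $\Sigma$. Hence $\lambda\ge\gamma m$. Since $\varepsilon\le m^{-1/3}/6$ and $\sigma(c)\le\|c\|_T$, the first claim follows from (10). The second follows from (12). ■

When the totals are small, insisting on (1) can be costly. Take $k$ origins and $k$ destinations with all totals equal to 1, and let $T$ be a uniformly random permutation matrix. If $h$ rows of the sample are empty, the true destination of each is uniform among $h$ columns. Any estimator with values in $F$, including maximum likelihood, therefore places on average at least $Eh-1=k/e-1$ trips in cells of zero demand. The estimate (4) places none there, and by Proposition 2b) its error is $O(\sqrt k)$ for every flow with $|c_i|\le1$.

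## 5. Statistical Inference

To test the hypothesis $T\in F$, Spiess [16] used the likelihood ratio statistic

$$Y=2\sum_i\Big(T_i^*-t_i-t_i\log\frac{T_i^*}{t_i}\Big).$$

He compared it with the chi-square law on $d=\dim S$ degrees of freedom and asked about its exact distribution. That distribution depends in general on $T$. Proposition 1 supplies variables whose joint law does not, namely the weights read backwards. Fix $\alpha\in(0,1)$ and $b>\ell$.

**Algorithm 3:**

STEP 0: Set each trip aside with probability $\alpha$. If $p_i$ trips of pair $i$ are set aside, put $m_i=1+\lfloor p_i/\alpha\rfloor$.

STEP 1: Make one pass through the remaining trips, with volumes $(1-\alpha)V$.

STEP 2: For each $i$, list the weights of pair $i$ from last to first, and continue the list with new independent exponential variables of mean 1. Let $G_i$ be the sum of the first $m_i$ entries.

STEP 3: Put $Z_i=\Phi^{-1}(\Gamma_{m_i}(G_i))$, where $\Phi$ is the standard normal distribution function and $\Gamma_m$ is the gamma distribution function of shape $m$ and scale 1. Compute

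$$z=\sum_i\sqrt{m_i}\,Z_ix_i,\qquad M=\sum_im_ix_ix_i^{\top},\qquad Y^\circ=z\cdot M^+z,$$

and STOP.

**Proposition 9:** a) For every network and every $T\in F$, the statistic $Y^\circ$ is exactly chi-square distributed with $d$ degrees of freedom.

b) Fix the network, $b$, and a matrix $T^0$ with positive entries. Let $V=\nu\sum_iT_i^0x_i$, where $\nu\to\infty$, $\alpha\to0$ and $\alpha\nu\to\infty$. If $T=\nu T^0+\sqrt\nu\,\zeta$ for a fixed $\zeta\in\mathbb R^I$, then $Y^\circ-Y\to0$ in probability. The two tests thus have the same local asymptotic power.

**Proof:** a) The trips set aside are independent of the others, so we may treat the $m_i$ as fixed. Generate the backward process of Proposition 1 from an array of independent exponential variables with one row per pair, giving each trip the first unused entry of its row. Given the path, the unused entries are still independent exponential variables. The lists of Step 2 therefore have the law of this array.

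It follows that the $G_i$ are independent gamma variables and the $Z_i$ are independent standard normal variables. So $z$ is centered normal with covariance $M$, which has rank $d$.

b) First let $\zeta=0$, and put $t_i'=t_i-p_i$. Both $m_i/\nu$ and $t_i'/\nu$ tend to $T_i^0$ in probability. The central limit theorem and Kolmogorov's maximal inequality, applied to list $i$, give

$$\sqrt{m_i}\,Z_i=G_i-m_i+o_P(\sqrt\nu)=\sum_{j:\,i_j=i}(W_j-1)+o_P(\sqrt\nu).$$

Multiply by $x_i$, sum, and use (5). The vectors $R(0)$ and $R(1)$ are bounded in probability, and $\sum_ip_ix_i-\alpha V=O_P(\sqrt{\alpha\nu})$. With $q=\sum_it_ix_i-V$ we obtain $z=-q+o_P(\sqrt\nu)$. Also $M/\nu$ tends to the fixed matrix $\Sigma/\nu$, which is invertible on $S$. Hence $Y^\circ=q\cdot\Sigma^+q+o_P(1)$.

The same expansion for $Y$ is classical [15]. It can be read from the dual problem in [16], which gives

$$\frac Y2=\max_{L\in S,\ 1+x_i\cdot L\ge0}\Big\{\sum_it_i\log(1+x_i\cdot L)-V\cdot L\Big\}.$$

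This concave objective equals $q\cdot L-\frac12L\cdot\Sigma L+o_P(1)$ uniformly for bounded $\sqrt\nu\,|L|$. So its maximum is $\frac12q\cdot\Sigma^+q+o_P(1)$.

For $\zeta\ne0$, the laws of $t$ are contiguous to those for $\zeta=0$, and the randomization given $t$ is the same. The convergence therefore carries over. ■

## 6. Model Extensions

Spiess also considered volumes observed as mutually independent Poisson counts $v_a$, independent of $t$. Our results cover this case. Add one index per link, with observation $v_a$ and with minus the unit vector of link $a$ in place of $x_i$, and take the right side of (1) to be zero. The proofs are unchanged, since they use only $|n_{ia}|\le1$ and $\sum_a|n_{ia}|\le\ell$.

He pointed out that independence fails when the links are counted at the same time, since one trip then enters several counts. His model is then only an approximation. Our estimator remains exactly unbiased in this situation, after a small change.

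Let $X_i$ be the number of trips of pair $i$ actually made during the counting period, regarded as fixed. Suppose the counts are $v=\sum_iX_ix_i$. This holds when the proportions are 0 or 1, for instance when $i$ indexes routes. Each trip is sampled independently with a known probability $\rho\in(0,1)$, which gives $t$. This is finite-population calibration [6] under Bernoulli sampling, with only the totals known.

Put $\theta=-\log(1-\rho)$. Replace each sampled trip by a random number of copies, drawn from the Poisson law of mean $\theta$ conditioned to be positive. Call the resulting matrix $t'$. Compute $\hat T$ from $t'$ and $V=\theta v$, and set $\hat X=E[\hat T\mid t]/\theta$.

**Proposition 10:** For every population $X$ we have $E\hat X=X$ and

$$\frac{t_i}{\rho(1+\delta)}\le\hat X_i\le\frac{t_i}{\rho(1-\delta)}.$$

Each count is reproduced with rms error at most $\sqrt8\,b/\rho$. If $u\in S$ minimizes $\|c-u\cdot x\|_X$ and $e=c-u\cdot x$, then

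$$\operatorname{sd}(c\cdot\hat X)\le\sqrt{\frac{1-\rho}{\rho}}\,\|e\|_X+\sqrt{\frac\varepsilon\rho}\,\|e\|_X+\frac{\sqrt8\,b|u|}{\rho}.$$

The first term is the standard deviation of the ideal regression estimate $e\cdot t/\rho+u\cdot v$.

**Proof:** A trip of the population receives no copy with probability $1-\rho=e^{-\theta}$. Its number of copies is therefore exactly Poisson with mean $\theta$. So the $t_i'$ are independent Poisson variables with means $\theta X_i$, and the matrix $\theta X$ satisfies (1).

Apply Proposition 2 and (9) with $T=\theta X$, condition on $t$, and divide by $\theta$. The claims follow from $E[t'\mid t]=\theta t/\rho$ and $\theta\ge\rho$. ■

The simultaneous counts may instead come from another period. Suppose $t$ is Poisson with mean $T$, and we observe $\sum_iX_i'x_i$ for an independent Poisson matrix $X'$ with mean $\beta T$, where $\beta>0$ is known. Take $X=t+X'$. Its counts are known, and given $X$ the sample has the form above with $\rho=1/(1+\beta)$. Hence $\rho\hat X$ is non-negative and exactly unbiased for $T$.

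In both situations, Algorithm 3 applied to $t'$ with volumes $\theta v$ keeps its exact chi-square distribution.

## 7. Conclusions

A Poisson sample matrix can be adjusted to link volumes without bias and without negative entries, using nothing about the true matrix except the volumes. If the variance of a flow is allowed to rise by a small fraction $\varepsilon\le1/\ell$, the worst-case mean square error on a counted link is of exact order $\ell/\varepsilon$. When the sample is informative enough in every direction, the volumes can be met exactly with high probability. The estimates and the exact test all rest on the equality of the densities (6) and (7).

Some questions remain. We do not know whether the term $\ell^2$ is needed when $\varepsilon>1/\ell$. The constants in Proposition 6 are large, and we have not studied the algorithms numerically. The exact test is randomized, and its equivalence to $Y$ is proved only for a fixed network. Link proportions that depend on congestion are outside the model.

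## References

1. Altschuler D.J. and Tikhomirov K., "Online Beck-Fiala Down to Logarithmic Sparsity", arXiv:2607.14238, 2026.

2. Avramidis A.N. and Wilson J.R., "A Splitting Scheme for Control Variates", Operations Research Letters, Vol 14, pp 187-198, 1993.

3. Bickel P.J., Ritov Y. and Wellner J.A., "Efficient Estimation of Linear Functionals of a Probability Measure P with Known Marginal Distributions", Annals of Statistics, Vol 19, pp 1316-1346, 1991.

4. Brémaud P., Point Processes and Queues: Martingale Dynamics, Springer, 1981.

5. Deming W.E. and Stephan F.F., "On a Least Squares Adjustment of a Sampled Frequency Table When the Expected Marginal Totals are Known", Annals of Mathematical Statistics, Vol 11, pp 427-444, 1940.

6. Deville J.-C. and Särndal C.-E., "Calibration Estimators in Survey Sampling", Journal of the American Statistical Association, Vol 87, pp 376-382, 1992.

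7. Dwivedi R., Feldheim O.N., Gurel-Gurevich O. and Ramdas A., "The Power of Online Thinning in Reducing Discrepancy", Probability Theory and Related Fields, Vol 174, pp 103-131, 2019.

8. Harshaw C., Sävje F., Spielman D.A. and Zhang P., "Balancing Covariates in Randomized Experiments with the Gram-Schmidt Walk Design", Journal of the American Statistical Association, Vol 119, 2024.

9. Kelly F.P., Reversibility and Stochastic Networks, Wiley, 1979.

10. Liu L., Mehta R., Pal S. and Harchaoui Z., "The Benefits of Balance: From Information Projections to Variance Reduction", arXiv:2408.15065, 2024.

11. Liu Y.P., Sah A. and Sawhney M., "A Gaussian Fixed Point Random Walk", Innovations in Theoretical Computer Science, 2022.

12. Mickey M.R., "Some Finite Population Unbiased Ratio and Regression Estimators", Journal of the American Statistical Association, Vol 54, pp 594-612, 1959.

13. Newey W.K. and Smith R.J., "Higher Order Properties of GMM and Generalized Empirical Likelihood Estimators", Econometrica, Vol 72, pp 219-255, 2004.

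14. Peters E.A.J.F. and de With G., "Rejection-Free Monte Carlo Sampling for General Potentials", Physical Review E, Vol 85, 026703, 2012.

15. Silvey S.D., "The Lagrangian Multiplier Test", Annals of Mathematical Statistics, Vol 30, pp 389-407, 1959.

16. Spiess H., "A Maximum Likelihood Model for Estimating Origin-Destination Matrices", Centre de recherche sur les transports, Université de Montréal, Publication 293, 1983; Transportation Research B, Vol 21, pp 395-412, 1987.

17. Tropp J.A., "User-Friendly Tail Bounds for Sums of Random Matrices", Foundations of Computational Mathematics, Vol 12, pp 389-434, 2012.

18. Van Zuylen H.J. and Willumsen L.G., "The Most Likely Trip Matrix Estimated from Traffic Counts", Transportation Research B, Vol 14, pp 281-293, 1980.
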